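\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wt}[1]{\|#1\|_0}
\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\floor}[1]{\lfloor #1\rfloor}

\begin{document}
\title{Estimation of Sparsity for Nonnegative Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many non-adaptive linear measurements are needed to estimate, within a factor $\Delta$ and without error, the number $d$ of nonzero entries of a nonnegative vector in $\R^n$, given an upper bound $D$ on $d$. For every $\Delta>1$, we show that the answer is exactly $2\ceil{D/\Delta^2}-1$ when $D\le n/2$, and exactly $\ceil{n/\floor{\Delta^2}}$ when $D=n$. If $\Delta^2\ge2$ has fractional part at most $1/2$, and in particular if $\Delta$ is an integer, the answer for every $D$ is the smaller of these two expressions. Behind the lower bounds is an all-or-nothing phenomenon. It is classical that $2k+1$ measurements can distinguish each $k$-sparse nonnegative vector from all other nonnegative vectors. We prove that any $2k$ measurements confuse some $k$-sparse nonnegative vector with a nonnegative vector having at least $n/2$ nonzero entries.
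\end{abstract}

\section{Introduction}

Let $x\in\R^n$ be an unknown vector with nonnegative entries, and assume that all we see of it is
\begin{equation}
b=Mx,
\end{equation}
where $M\in\R^{m\times n}$ is chosen in advance. The rows of $M$ are called measurements or tests. We are told that the sparsity $d$ of $x$, its number of nonzero entries, is at most $D$. We call $M$ \emph{$\Delta$-approximating} if some decoder turns $b$ into a number $\hat d$ with
\begin{equation}\label{eq:approx}
d/\Delta\le\hat d\le\Delta d
\end{equation}
for every such $x$, including $x=0$. Our question is to determine $m_+(n,D,\Delta)$, the least number of rows of a $\Delta$-approximating matrix.

Agarwal, Flodin and Mazumdar \cite{AFM} studied zero-error estimation in two neighboring models. For real vectors with arbitrary signs, they showed that the number of linear measurements lies between $D-1$ and $2D$, provided $D\ge2\floor{\Delta^2}-4$. A coarser estimate therefore saves at most a constant factor. For group testing, where a test reveals only whether it contains a nonzero entry, they proved a lower bound of $\Omega(\frac{D}{\Delta^2}\log\frac nD)$. Bshouty and Haddad-Zaknoon \cite{BH} later achieved $O(\frac{D}{\Delta^2}\log\frac{n\Delta}{D})$ group tests for $\Delta$ bounded away from $1$. Here coarseness helps, but the cost grows with $n$. Nonnegative vectors appear in the closing remark of \cite{AFM}, which observes that linear measurements of such vectors can simulate group tests. To our knowledge their own measurement complexity has not been considered. The deterministic lower bounds of Lopes \cite{Lopes} concern a ratio of norms rather than $d$.

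Identification of nonnegative vectors is well understood. With $2k+1$ measurements, one can make every $k$-sparse nonnegative vector the only nonnegative solution of its equations \cite{DT}. For $n>2k$ this is optimal, essentially because a $k$-neighborly polytope of dimension less than $2k$ is a simplex \cite[Ch.~7]{Gru}. Taking $k$ just below $D/\Delta^2$ gives an estimator that finds $d$ exactly when it is small and otherwise makes a fixed guess. This looks wasteful, since exact answers are never required. The classical lower bound does not exclude an improvement: it uses a Radon partition, which guarantees only that two sparsities with ratio $2$ are confused, and that is harmless when $\Delta^2\ge2$. Carath\'eodory's theorem gives only $k+1$ measurements. We show that for $D\le n/2$ not a single measurement can be saved, however large $\Delta$ is.

Geometrically, we must find a few columns of $M$ such that the smallest face of the column cone containing them contains many columns. The closest work we know is that of Nill and Padrol \cite{NP} on configurations in which every $k$ points lie in a proper face. When $k$ exceeds two thirds of the dimension, they obtain proper faces with pairwise disjoint complements, which they call a weak Cayley decomposition. Such decompositions and contraction arguments also appear below. We need to work at half the dimension, and to control both the number of points in a face and the number needed to generate it.

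In Section~\ref{sec:prelim} we characterize $\Delta$-approximating matrices by the signs of their kernel vectors. In Section~\ref{sec:small} we show that the columns of any matrix are covered by two faces, each generated by at most half as many columns as the rank, rounded up. This settles the case $D\le n/2$. In Section~\ref{sec:large} we treat larger $D$, where measuring disjoint blocks can be optimal. Table~\ref{tab} compares the models. One range is not determined exactly: $n/2<D<n$ when $\Delta^2>2$ has fractional part above $1/2$. There our bounds differ, before rounding, by a factor less than $1+1/(2\floor{\Delta^2})\le5/4$.

\begin{table}[ht]
\centering
\caption{Optimal Number of Measurements (entries without a citation are exact and are proved below)}
\label{tab}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|}
\hline
Model & $D\le n/2$ & $D=n$\\
\hline
Group testing & $\Omega(\frac{D}{\Delta^2}\log\frac nD)$ \cite{AFM}, \ $O(\frac{D}{\Delta^2}\log\frac{n\Delta}{D})$ \cite{BH} & $\ceil{n/\floor{\Delta^2}}$\\
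\hline
Linear, arbitrary signs & $D+\ceil{D/\Delta^2}-1$ & $n$\\
\hline
Linear, nonnegative & $2\ceil{D/\Delta^2}-1$ & $\ceil{n/\floor{\Delta^2}}$\\
\hline
\end{tabular}
\end{table}

\section{Preliminaries and a Sign Condition for Approximability}\label{sec:prelim}

Fix $\Delta>1$ and integers $1\le D\le n$, and put
\[
K=\Delta^2,\qquad r=\floor K,\qquad k=\ceil{D/K}-1.
\]
Thus $k$ is the largest integer with $Kk<D$, and $k\le D-1$. We write $[n]=\{1,\dots,n\}$. For $v\in\R^n$, let $\wt v$ be the size of $\supp v$, and let $N(v)=\{j:v_j<0\}$. The columns of $M$ are $a_1,\dots,a_n$. For $X\subseteq[n]$, $\rank_M(X)$ is the dimension of the span of the columns indexed by $X$.

Call $u\in\ker M$ \emph{bad} if its numbers $p$ of positive entries and $q$ of negative entries satisfy
\begin{equation}\label{eq:bad}
q\le k\quad\text{and}\quad(K-1)q<p\le D.
\end{equation}

\begin{theorem}\label{thm:cond}
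A matrix is $\Delta$-approximating if and only if its kernel contains no bad vector.
\end{theorem}

\begin{proof}
As in \cite[Theorem 1]{AFM}, a decoder exists if and only if there are no $x,y\ge0$ with
\begin{equation}\label{eq:confuse}
Mx=My,\qquad K\wt x<\wt y\le D.
\end{equation}
Indeed, no single $\hat d$ serves both members of such a pair. If there is no such pair, then $\Delta$ times the least sparsity consistent with $b$ satisfies \eqref{eq:approx}.

Given \eqref{eq:confuse}, the vector $u=y-x$ has $q\le\wt x\le k$ and $p\le\wt y\le D$. Also $p\ge\wt y-\wt x>(K-1)q$, so $u$ is bad. Conversely, let $u$ be bad. Let $y$ be the positive part of $u$ plus the indicator vector of $\min\{q,D-p\}$ elements of $N(u)$, and let $x=y-u$. Then $x,y\ge0$, $\wt x=q$, and $\wt y=\min\{p+q,D\}>Kq$, which gives \eqref{eq:confuse}.
\end{proof}

Define the \emph{closure} of $S\subseteq[n]$ by
\[
\cl(S)=S\cup\bigcup\{\supp v:\ v\in\ker M,\ N(v)\subseteq S\}.
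\]
It indexes the columns in the smallest face of the column cone containing the columns of $S$, though we use only the definition. Closures can only grow when $S$ is enlarged or columns are appended. They are unchanged when columns are multiplied by positive scalars. We will use three further properties.

\begin{itemize}
\item[(C1)] Some $v\in\ker M$ is positive on $\cl(S)\setminus S$ and zero outside $\cl(S)$.
\item[(C2)] If $u\in\ker M$ and $N(u)\subseteq\cl(S)$, then $\supp u\subseteq\cl(S)$.
\item[(C3)] If $a_j$ is in the span of the columns indexed by $\cl(S)$, then $j\in\cl(S)$.
\end{itemize}

For (C1), add one witnessing vector for each element of $\cl(S)\setminus S$. For (C2), take $v$ from (C1) and $\tau$ large. Then $N(u+\tau v)\subseteq S$, and $u+\tau v$ agrees with $u$ outside $\cl(S)$. Property (C3) is a special case of (C2).

A large closure does not immediately give a bad vector, because the vector in (C1) may have more than $D$ positive entries. The next lemma deals with this.

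\begin{lemma}\label{lem:trim}
Let $K\ge2$ and $\rank M\le2k$. If some $S$ has $|S|\le k$ and $|\cl(S)|>K|S|$, then $M$ is not $\Delta$-approximating.
\end{lemma}

\begin{proof}
Choose such an $S$ of least size $s$. Every $u\in\ker M$ with $N(u)\subseteq S$ is nonpositive on $S$. For if $u_i>0$ with $i\in S$, then $i\in\cl(S\setminus\{i\})$, so $\cl(S\setminus\{i\})=\cl(S)$ by (C2), contrary to minimality. Applying this to $\pm u$ for kernel vectors supported on $S$ shows that the columns of $S$ are independent.

Let $j\in\cl(S)\setminus S$. Modulo the span of the columns of $S$, the vector $-a_j$ is a nonnegative combination of the other columns outside $S$. This quotient of the column space has dimension at most $2k-s$, so by Carath\'eodory's theorem for cones, at most $2k-s$ columns are needed. Hence there is a kernel vector $u^{(j)}$ that is positive at $j$, has $N(u^{(j)})\subseteq S$, and has at most $2k-s+1$ positive entries.

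Add the vectors $u^{(j)}$ one at a time, and stop as soon as the sum has $p>(K-1)s$ positive entries. This happens eventually, since $|\cl(S)\setminus S|>(K-1)s$. At that point
\[
p\le(K-1)s+2k-s+1=(K-2)s+2k+1\le Kk+1<D+1.
\]
The sum has at most $s$ negative entries, so it is bad.
\end{proof}

\section{Sparsity Approximation for $D\le n/2$}\label{sec:small}

In this section we show that $m_+=2k+1$ whenever $D\le n/2$. The main step is a covering theorem valid for all real matrices. Only its first part is needed here; the other two are used in Section~\ref{sec:large}. The last case of the proof is modeled on the shrinking of blossoms in Edmonds' matching algorithm \cite{Edm}.

\begin{theorem}\label{thm:cover}
Let $M$ have $n$ columns and rank $\rho$. There are sets $S_1,S_2\subseteq[n]$, with closures $F_1,F_2$, and an integer $t\ge0$ such that:
\begin{itemize}
\item[(i)] $F_1\cup F_2=[n]$, $|S_1|\le\floor{\rho/2}$ and $|S_2|\le\ceil{\rho/2}$;
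\item[(ii)] the row space of $M$ contains $t$ nonzero nonnegative vectors with pairwise disjoint supports;
\item[(iii)] $\rank_M(F_1\cap F_2)\ge2(|S_1|+|S_2|)-\rho-t$.
\end{itemize}
\end{theorem}

\begin{proof}
We use induction on $\rho$. A \emph{circuit} is a nonzero kernel vector $z$ whose support $Z$ is minimal under inclusion, so that $\rank_M(Z)=|Z|-1$. Write $Z^+$ and $Z^-$ for its positive and negative positions, with the sign of $z$ chosen so that $c:=|Z^-|\le|Z^+|$. Call $z$ \emph{trivial} if $|Z|=1$ or $|Z^+|=|Z^-|=1$.

Suppose first that every circuit is trivial, as happens when $\rho=0$. Group the nonzero columns into classes of positive multiples of one another. Representatives of the classes are independent, so there are $\rho$ classes. Divide the representatives into sets $S_1,S_2$ of sizes $\floor{\rho/2},\ceil{\rho/2}$. Then (i) follows from (C3). The coordinate functionals of this basis give (ii) with $t=\rho$, and the right side of (iii) is zero.

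Otherwise, fix a nontrivial circuit $z$. We will choose a nonzero subspace $W$ of the span of the columns of $Z$, and let $M'$ have as its columns the images of $a_1,\dots,a_n$ modulo $W$. Its rank is $\rho-\dim W$. Induction gives sets $S_1',S_2'$, their closures $F_1',F_2'$ with respect to $M'$, and an integer $t$. We keep this $t$. Part (ii) then holds because the row space of $M'$ lies in that of $M$. For (i), it suffices to construct $S_i$ with
\begin{equation}\label{eq:lift}
F_i\supseteq F_i',\qquad|S_i|\le|S_i'|+\tfrac12\dim W.
\end{equation}
Under \eqref{eq:lift}, the right side of (iii) exceeds its value for $M'$ by at most $\dim W$. If in addition $Z\subseteq F_1\cap F_2$, the left side exceeds its value for $M'$ by at least $\dim W$, and (iii) follows. This will cover every case but one.

\medskip
\noindent\textbf{Unbalanced circuit: $|Z^+|>c$.} Let $W$ be the whole span of the columns of $Z$, so that $\dim W\ge\max\{1,2c\}$. Put $S_i=S_i'\cup Z^-$. The circuit shows that $Z\subseteq F_i$. The vector given by (C1) for $S_i'$ and $M'$ can be changed on $Z$ to become a vector in $\ker M$, whose negative positions lie in $S_i'\cup Z\subseteq F_i$. By (C2), $F_i'\subseteq F_i$. So \eqref{eq:lift} holds and $Z\subseteq F_1\cap F_2$.

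\medskip
\noindent\textbf{Balanced circuit: $|Z^+|=c\ge2$.} Positive scaling of columns does not affect the statement, so assume that $z_j=\pm1$ on $Z$. Let
\[
W=\Big\{\sum_{j\in Z}y_ja_j:\ \sum_{j\in Z}y_j=0\Big\}.
\]
The coefficient vectors here form a space of dimension $2c-1$ containing $z$, so $\dim W=2c-2$. The columns of $Z$ all have the same image modulo $W$, and this image is nonzero because $\rank_M(Z)=2c-1$. By (C3), each $F_i'$ either contains $Z$ or is disjoint from it.

Fix $i$, and let $v\in\ker M'$ be given by (C1) for $S_i'$. Since $Mv\in W$, there is $u\in\ker M$ that agrees with $v$ outside $Z$ and satisfies $\sum_{j\in Z}u_j=\sum_{j\in Z}v_j$.

If $S_i'$ meets $Z$, put $S_i=(S_i'\setminus Z)\cup Z^-$. This increases the size by at most $c-1$. We have $N(u)\subseteq S_i'\cup Z\subseteq F_i$, so (C2) gives $F_i\supseteq F_i'\cup Z$.

Now suppose that $S_i'$ is disjoint from $Z$. Then $\sigma:=\sum_{j\in Z}u_j$ is positive if $Z\subseteq F_i'$ and zero otherwise. List the numbers $-u_j$ for $j\in Z^+$ as $\alpha_1\le\dots\le\alpha_c$, and the numbers $u_j$ for $j\in Z^-$ as $\beta_1\le\dots\le\beta_c$. For real $\tau$, the kernel vector $u+\tau z$ agrees with $v$ outside $Z$, and its entries on $Z$ are
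\[
\tau-\alpha_1,\ \dots,\ \tau-\alpha_c,\qquad\beta_1-\tau,\ \dots,\ \beta_c-\tau.
\]
Since $\sum_l(\beta_l-\alpha_l)=\sigma\ge0$, there are two possibilities.
\begin{itemize}
\item[(a)] \emph{Some $l$ has $\alpha_l<\beta_l$.} Choose $\tau$ strictly between them. The $c+1$ entries $\tau-\alpha_1,\dots,\tau-\alpha_l$ and $\beta_l-\tau,\dots,\beta_c-\tau$ are positive. Form $S_i$ by adding the other $c-1$ positions of $Z$ to $S_i'$. Then $N(u+\tau z)\subseteq S_i$, so $F_i\supseteq F_i'\cup Z$.
\item[(b)] \emph{Every $l$ has $\alpha_l=\beta_l$.} Then $\sigma=0$, so $F_i'$ is disjoint from $Z$. Choose $\tau=\alpha_1$. The entries on $Z$ form $c$ pairs $\pm(\tau-\alpha_l)$, of which some number $h\le c-1$ are nonzero. Let $Y$ be the set of their $2h$ positions, and form $S_i$ by adding the $h$ negative positions to $S_i'$. Then $F_i\supseteq F_i'\cup Y$.
\end{itemize}

Thus \eqref{eq:lift} always holds, and $Z\subseteq F_1\cap F_2$ unless (b) occurs. It remains to prove (iii) when (b) occurs. One of $F_1',F_2'$ contains $Z$, so (b) occurs for exactly one index. The right side of (iii) therefore exceeds its value for $M'$ by at most
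\[
2(c-1+h)-(2c-2)=2h.
\]
Put $X=F_1'\cap F_2'$, so that $F_1\cap F_2\supseteq X\cup Y$. We claim that $\rank_M(X\cup Y)\ge\rank_{M'}(X)+2h$. This is clear if $h=0$. Otherwise, the columns of $Y$ are independent because $Y\subsetneq Z$, so their differences span a subspace of $W$ of dimension $2h-1$. Their common image modulo $W$ lies outside the span of the images of $X$, by (C3) applied to the closure $F_i'$ that misses $Z$. This supplies one more dimension, proving the claim and (iii).
\end{proof}

Part (i) gives the all-or-nothing statement in the abstract.

\begin{corollary}
Let $\ell\ge1$ be an integer. If $M$ has at most $2\ell$ rows, there are $x,y\ge0$ with $Mx=My$, $\wt x\le\ell$ and $\wt y\ge n/2$. When $2\ell$ divides $n$, the bound $n/2$ cannot be increased.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:cover}, some $S$ has $|S|\le\ell$ and $|\cl(S)|\ge n/2$. Take $v$ from (C1), let $x$ be a large multiple of the indicator vector of $S$, and let $y=x+v$. For sharpness, let $M$ measure the sums of $2\ell$ disjoint blocks of equal size.
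\end{proof}

We can now bound the number of measurements from below.

\begin{theorem}\label{thm:lower}
If $D\le n/2$, then $m_+(n,D,\Delta)\ge2k+1$. If $K<2$, then $m_+(n,D,\Delta)\ge\min\{2k+1,n-1\}$ for every $D$.
\end{theorem}

\begin{proof}
Let $M$ have $m\le2k$ rows. Suppose first that $K\ge2$ and $D\le n/2$. By Theorem~\ref{thm:cover}, some $S$ has $|S|\le k$ and
\[
|\cl(S)|\ge n/2\ge D>Kk\ge K|S|.
\]
By Lemma~\ref{lem:trim}, $M$ is not $\Delta$-approximating.

Now let $K<2$. It suffices to prove the second assertion, since $D\le n/2$ implies $2k+1\le n-1$. Suppose that $m\le n-2$ and that $M$ is $\Delta$-approximating. Choose a two-dimensional subspace $V\subseteq\ker M$ supported on $m+2$ coordinates, and let $U$ be the union of the supports of its vectors. Call a unit vector of $V$ \emph{special} if it vanishes somewhere on $U$. The special vectors form a finite nonempty set closed under negation.

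A special vector has at most $2k+1$ nonzero entries. After negating it if necessary, it has $p\ge q$ and $p\ge1$. Hence $q\le k$ and $(K-1)q<p$. Since it is not bad, $p>D$. So every special vector has more than $D$ entries of one sign.

Moving around the unit circle of $V$ from a special vector to its negative, we find two consecutive special vectors, one with more than $D$ positive entries and the other with more than $D$ negative entries. No coordinate in $U$ vanishes on the open arc between them, so a vector on that arc has more than $2D$ nonzero entries. This contradicts $m+2\le2k+2\le2D$.
\end{proof}

The matching construction is the classical moment matrix; compare \cite{DT}. We record it together with a block construction for later use.

\begin{theorem}\label{thm:upper}
For all parameters, $m_+(n,D,\Delta)\le\min\{2k+1,\ceil{n/r}\}$. Consequently, for every $\Delta>1$ and $D\le n/2$,
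\[
m_+(n,D,\Delta)=2\ceil{D/\Delta^2}-1.
\]
This number is attained with a decoder using $O((k+1)^3)$ arithmetic operations.
\end{theorem}

\begin{proof}
Measure $b_i=\sum_{j=1}^nj^ix_j$ for $0\le i\le2k$. With $w_j=(1,j,\dots,j^k)^T$, we have
\[
H:=(b_{i+l})_{0\le i,l\le k}=\sum_jx_jw_jw_j^T.
\]
Since $x\ge0$, the kernel of $H$ is the orthogonal complement of $\{w_j:x_j>0\}$. Any set of at most $k+1$ of the $w_j$ is independent, so $\rank H=\min\{d,k+1\}$. The decoder computes this rank and returns it if it is at most $k$. Otherwise $D/K\le k+1\le d\le D$, and it returns $D/\Delta$.

Alternatively, divide $[n]$ into $\ceil{n/r}$ blocks of size at most $r$ and measure the sum of each. If $h$ sums are positive, then $h\le d\le Kh$, so $\hat d=\Delta h$ satisfies \eqref{eq:approx}. The stated equality follows from Theorem~\ref{thm:lower}.
\end{proof}

\section{Sparsity Approximation for Larger $D$}\label{sec:large}

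For $D>n/2$, the block construction can use fewer measurements than the moments. We first show that it is optimal when $D=n$. We then ask whether any matrix can beat both constructions for intermediate $D$.

\begin{theorem}\label{thm:full}
For every $\Delta>1$, $m_+(n,n,\Delta)=\ceil{n/r}$. If $K<2$ and $D<n$, then $m_+(n,D,\Delta)=\min\{2k+1,n-1\}$.
\end{theorem}

\begin{proof}
Let $D=n\ge rm+1$, and let $M$ have $m$ rows. A nonzero nonnegative kernel vector would be bad, so assume there is none. Then the origin is outside the convex hull of the columns, and after positive scaling they lie in an affine hyperplane of $\R^m$.

Tverberg's theorem \cite{Tve} states that any $rm+1$ points in an affine space of dimension $m-1$ can be divided into $r+1$ parts whose convex hulls have a common point. It gives nonzero vectors $x^{(0)},\dots,x^{(r)}\ge0$ with disjoint supports and the same image under $M$. The sparsest of them and their average satisfy \eqref{eq:confuse}, since $r+1>K$. Together with Theorem~\ref{thm:upper}, this proves the first assertion.

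If $D<n$, the least entry of $x$ is zero, so the $n-1$ differences $x_j-x_n$ determine $x$. The second assertion now follows from Theorems~\ref{thm:lower} and~\ref{thm:upper}.
\end{proof}

Tverberg's theorem does not settle the remaining cases, since all of its parts may have more than $k$ points. We return instead to Theorem~\ref{thm:cover}. When $t$ is small, part (iii) will show that one of the two closures is large compared with its generating set. When $t$ is large, we use the following lemma. Its proof is an alternating-tree argument in the spirit of Lov\'asz \cite{Lov}. It relies on Rado's theorem \cite{Rado}: finitely many finite sets of vectors have linearly independent representatives if, for every $h$, any $h$ of the sets together span dimension at least $h$.

\begin{lemma}\label{lem:hall}
Let $M$ have rank $\rho$. Suppose that its row space contains $t>\rho/2$ nonzero nonnegative vectors with pairwise disjoint supports $G_1,\dots,G_t$. Then there are a nonempty $I\subseteq[t]$ and a set $S$ such that
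\[
|S|\le|I|\le\ceil{\rho/2},\qquad\cl(S)\supseteq\bigcup_{i\in I}G_i.
\]
\end{lemma}

\begin{proof}
After positive scaling of columns, the given vectors are the indicators of the $G_i$. They correspond to $t$ independent linear functionals on the column space, whose common kernel has dimension $\rho-t<t$. This kernel contains each set $E_i=\{a_p-a_q:p,q\in G_i\}$.

For $J\subseteq[t]$, let $L_J$ be the span of $\bigcup_{i\in J}E_i$. Choose $J$ minimal with $\dim L_J<|J|$, and fix $i_0\in J$. Minimality gives $\dim L_J=|J|-1$, so
\[
|J|\le\rho-t+1\le\ceil{\rho/2}.
\]
By minimality and Rado's theorem, there are $p_i,q_i\in G_i$ for $i\in J\setminus\{i_0\}$ such that the vectors $a_{p_i}-a_{q_i}$ form a basis of $L_J$. Let $p_{i_0}=q_{i_0}$ be any element of $G_{i_0}$.

Choose a maximal $I\subseteq J$ containing $i_0$ for which there is a set $S$ with $|S|\le|I|$ and $p_i,q_i\in\cl(S)$ for all $i\in I$. The set $\{i_0\}$ qualifies, so $I$ exists. Suppose that some $i\in I$ has an element $j\in G_i\setminus\cl(S)$. Expanding $a_j-a_{p_i}$ in the basis gives
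\begin{equation}\label{eq:expand}
a_j-a_{p_i}-\sum_{l\in J\setminus\{i_0\}}\gamma_l(a_{p_l}-a_{q_l})=0.
\end{equation}
By (C3), the set $I'=\{l\in J\setminus I:\gamma_l\ne0\}$ is nonempty. Exchange the names $p_l,q_l$ where necessary so that $\gamma_l>0$ for $l\in I'$, and put $S^*=S\cup\{p_l:l\in I'\}$. The negative coefficients in \eqref{eq:expand} lie in $\cl(S^*)$, and the coefficient at $q_l$ is positive for every $l\in I'$. By (C2), these $q_l$ belong to $\cl(S^*)$. Hence $I\cup I'$ qualifies, contrary to maximality.
\end{proof}

\begin{theorem}\label{thm:all}
Let $K\ge2$ and $\lambda=\max\{r,K-\frac12\}$. For all $1\le D\le n$,
\[
\min\{2k+1,\ceil{n/\lambda}\}\le m_+(n,D,\Delta)\le\min\{2k+1,\ceil{n/r}\}.
\]
In particular, if $\Delta^2\ge2$ has fractional part at most $1/2$, then
\[
m_+(n,D,\Delta)=\min\big\{2\ceil{D/\Delta^2}-1,\ \ceil{n/\floor{\Delta^2}}\big\}.
\]
\end{theorem}

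\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, let $M$ have $m\le2k$ rows with $\lambda m<n$. By Lemma~\ref{lem:trim}, it suffices to find $S$ with $|S|\le k$ and $|\cl(S)|>K|S|$.

Choose a minimal $X\subseteq[n]$ with $|X|>\lambda\rank_M(X)$, and put $\rho=\rank_M(X)\le2k$. Restoring columns only enlarges closures, so we may work in the submatrix on $X$. If $G$ is the support of a nonzero vector in its row space, then $X\setminus G$ has rank at most $\rho-1$. Minimality gives $|X\setminus G|\le\lambda(\rho-1)$. Therefore $|G|>\lambda\ge r$, and so
\begin{equation}\label{eq:heavy}
|G|\ge r+1>K.
\end{equation}

Apply Theorem~\ref{thm:cover} to the submatrix. If $t>\rho/2$, then Lemma~\ref{lem:hall} and \eqref{eq:heavy} give a set $S$ with $|S|\le k$ and $|\cl(S)|>K|I|\ge K|S|$.

If $t\le\rho/2$, put $s=|S_1|+|S_2|\le\rho$. Parts (i) and (iii) give
\begin{align*}
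|F_1|+|F_2|-Ks&=|X|+|F_1\cap F_2|-Ks\\
&\ge|X|-(K-2)s-\rho-t\\
&\ge|X|-(K-\tfrac12)\rho>0.
\end{align*}
Thus $|F_i|>K|S_i|$ for some $i$, and $|S_i|\le\ceil{\rho/2}\le k$.
\end{proof}

These bounds also give exact answers for group testing. For $D=n$, only the order $\Theta(n)$ for fixed $\Delta$ was obtained in \cite{AFM}. That case of the next corollary can alternatively be derived from Lindstr\"om's theorem on subfamilies with equal unions \cite{Lin}.

\begin{corollary}
The least number of non-adaptive group tests that $\Delta$-approximate every $d\le D$ is exactly $\ceil{n/r}$ when $D=n$. The same holds when $K\ge2$, $K-r\le1/2$ and $2k+1\ge n/r$.
\end{corollary}

\begin{proof}
The block decoder uses only which block sums are positive, so it works with group tests. Conversely, for a binary matrix $M$ and $x\ge0$, the vector $Mx$ determines the group test results on $\supp x$. The lower bounds of Theorems~\ref{thm:full} and~\ref{thm:all} therefore apply.
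\end{proof}

\medskip
\noindent\textbf{Remark: Arbitrary Signs.} Without nonnegativity, and still allowing $x=0$, the optimal number of measurements is $\min\{n,D+k\}$. A pair with $K\wt x<\wt y\le D$ differs in at most $D+k$ places, so a Vandermonde matrix with $\min\{n,D+k\}$ rows separates it. With fewer rows, there is a nonzero kernel vector $v$ with $\wt v\le D+k$. Let $y$ retain $\min\{\wt v,D\}$ of its nonzero entries, and let $x=y-v$. Then $Mx=My$, and either $x=0\ne y$ or $\wt y=D>Kk\ge K\wt x$. Thus, for $\Delta^2\ll D\le n/2$, nonnegativity reduces the number of measurements by a factor of about $(\Delta^2+1)/2$.

\medskip
\noindent\textbf{Remark: Adaptive Measurements.} Adaptivity saves a further factor of about two for $D\le n/2$: the optimal number of deterministic adaptive measurements of a nonnegative vector is $k+1$ or $k+2$. For the lower bound, run a scheme with at most $k$ measurements on a vector of sparsity $D$. By Carath\'eodory's theorem, some nonnegative vector of sparsity at most $k$ gives the same answers, so the scheme fails.

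For the upper bound, first measure the $k$ moments $b_0,\dots,b_{k-1}$. Each support of size at most $k$ carries at most one consistent vector, so finitely many $k$-sparse candidates remain. Next, measure a linear functional that takes distinct values on them. If a candidate survives, measure the sum of the entries outside its support. This sum is zero exactly when $x$ is that candidate, in which case $d$ is known. In every other case $d>k$, and $\hat d=D/\Delta$ satisfies \eqref{eq:approx}.

\end{document}
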